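# Random Label Noise Defeats Convex Losses on Over-Parameterized Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio showed that random classification noise defeats convex loss minimization over linear models. Their example does not survive richer models, and wide neural networks trained with a convex loss are consistent under such noise. This leaves open whether wide networks tolerate the noise with polynomially many samples, as they do on clean data that a small network separates. We show that two-layer networks do not.

Our target is the unit ball in $\mathbb R^d$ with an inverse-polynomial margin, which a two-layer ReLU network of polynomial size classifies perfectly. For every nonnegative calibrated convex loss and every constant noise rate, any network whose norm is too small to fit the noise, and whose training loss is as low as that of the best constant, has error close to $1/2$ even with $d^{\Omega(d)}$ samples. We then treat networks that can fit the noise. For the logistic, exponential, squared and squared hinge losses, an inverse-polynomial noise rate raises the number of samples needed for inverse-polynomial error to $d^{\Omega(d)}$, for all strengths of weight decay at once. For the logistic loss this order is tight, and polynomially many samples suffice if the noise is removed or one layer is added.

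## 1 Introduction

Neural classifiers are usually trained by minimizing a convex function of the margin, often on data with some wrong labels. The simplest model of such data is random classification noise (Angluin & Laird, 1988), in which the true label $h(x)\in\{-1,1\}$ is flipped independently with probability $\eta<1/2$. With a loss $\phi$, the learner then minimizes an empirical version of

$$
\mathbb E_x\big[(1-\eta)\,\phi(h(x)f(x))+\eta\,\phi(-h(x)f(x))\big]. \tag{1}
$$

Long & Servedio (2010) proved that the minimizer of (1) over linear functions can have accuracy $1/2$ on linearly separable data. Mansour et al. (2023) argued that the linear model is to blame, rather than convexity, and showed that several richer models handle the same data. Wide networks look like an ideal remedy. They are universal approximators, and a minimizer of (1) over all functions has the correct sign (Bartlett et al., 2006). They also tolerate heavy label noise in experiments (Rolnick et al., 2017).

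Universal approximation, however, gives no bound on the number of samples. For clean labels such bounds are known: if a small two-layer network separates the data with a margin, then norm-controlled loss minimizers of every larger width generalize from polynomially many samples (Wei et al., 2019; Yu et al., 2025). The question of this paper is whether that guarantee survives random label noise.

We show that it does not. The first result holds for a general loss and any training algorithm.

**Theorem 1.1 (Informal, Theorem 4.2).** *For every nonnegative calibrated convex loss and every $\eta\in(0,1/2)$, there is a distribution on $\mathbb R^d$, separated by a two-layer network of polynomial size and norm, with the following property. For $d^5\le N\le d^{d/3}$ samples, every two-layer network of norm at most $\sqrt N/d^3$ that matches the training loss of the best constant has error close to $1/2$.*

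A network of norm about $\sqrt N$ can memorize the sample, so its training loss no longer controls its population loss. Weaker regularization might therefore succeed by overfitting benignly. The second result rules this out for all regularization strengths together.

**Theorem 1.2 (Informal, Theorem 5.1).** *Take the logistic, exponential, squared or squared hinge loss. There is such a distribution and a noise rate $1/\mathrm{poly}(d)$ for which, with $\mathrm{poly}(d)\le N\le d^{d/3}$ samples, every minimizer of the weight-decayed loss at every width above $N$ has error at least $1/\mathrm{poly}(d)$. This holds even if the weight decay is chosen with knowledge of the test error.*

Finally, we show that both the noise and the depth are responsible.

**Theorem 1.3 (Informal, Corollary 6.2).** *On that distribution, the logistic loss with the best weight decay needs the following numbers of samples to reach a suitable inverse-polynomial error.*

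| | clean labels | noisy labels |
|---|---|---|
| two layers | $d^{O(1)}$ | $d^{\Theta(d)}$ |
| three layers | $d^{O(1)}$ | $d^{O(1)}$ |

## 2 Related Work

**Convex losses under label noise.** The example of Long & Servedio (2010) has three distinct points, on which a wide network can take any values. Daniely et al. (2014) proved lower bounds for convex losses over kernels and other fixed feature maps, for halfspaces with adversarial noise. We borrow the shape of our distribution from them: most of the mass lies close to the decision boundary, and a light, spread-out component forces a symmetrized predictor to vary slowly. In our setting the features are learned and the noise is random. We also analyze empirical minimizers that overfit.

**Networks trained on noisy labels.** Positive results are known for clustered data (Li et al., 2020; Frei et al., 2022), for halfspaces under well-behaved input distributions (Frei et al., 2021), and for labels of small norm in the tangent kernel (Hu et al., 2020). Ji et al. (2021) prove consistency of early stopping, at a rate governed by the complexity of the conditional probability of the label. Kornowski et al. (2023) and Joshi et al. (2024) show that interpolating noise is harmful in one dimension. Our lower bound covers interpolation and every regularized solution on the same distribution.

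**Depth separation.** Radial and related functions, including indicators of balls, are hard to approximate in mean square with two layers (Eldan & Shamir, 2016; Daniely, 2017; Safran & Shamir, 2017; Safran & Lee, 2022). Parkinson et al. (2024) derive a separation in sample complexity for norm-controlled regression. These results concern the values of the target. Our target is exactly the sign of a small two-layer network, so inapproximability alone cannot bound the classification error from below.

## 3 Notation

Logarithms are natural. We write $\sigma(u)=u_+=\max(u,0)$ and $u_-=\max(-u,0)$. The letter $C$ denotes an absolute constant that may change from line to line, and $U$ is uniform on the unit sphere of $\mathbb R^d$. All inputs lie in the ball of radius 2.

### 3.1 Neural network

A two-layer network of width $W$ is

$$
f(x)=c+\sum_{j=1}^W a_j\,\sigma(w_j\cdot x+b_j).
$$

We identify a network with its parameters. Its *norm* and its weight-decay *cost* are

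$$
\|f\|=\sum_j|a_j|\,\|w_j\|_2,\qquad R(f)=\frac12\sum_j\big(a_j^2+\|w_j\|_2^2\big).
$$

Biases are not penalized. We have $\|f\|\le R(f)$, and rescaling the units gives equality without changing the function. The function $f$ is $\|f\|$-Lipschitz.

A three-layer network has a second hidden ReLU layer. Its cost is again half the sum of its squared weights.

### 3.2 Data distribution

The error of $f$ with respect to a target $h$ is $\mathrm{err}(f)=\mathbb P(h(x)f(x)\le0)$.

**Definition 3.1.** A distribution with target $h$ is *$(W_0,B_0)$-separable* if some two-layer network $g$ of width $W_0$ and norm at most $B_0$ satisfies $h(x)g(x)\ge1$ almost surely.

**Definition 3.2.** Let $k=\lfloor d/5\rfloor$ and $r_j=1+j/d^2$ for $j=\pm1,\dots,\pm k$. Let $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $0<\gamma\le1/(2d^2)$. Under $\mathcal D(\alpha,\beta,\gamma)$, the input is $x=rU$, where $r$ is independent of $U$ and equals

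- $1-\gamma$ with probability $1-\alpha-\beta$ (the *inner* sphere);
- $1+\gamma$ with probability $\beta$ (the *outer* sphere);
- each $r_j$ with probability $\alpha/(2k)$ (the *far* spheres).

The target is $h(x)=1$ for $\|x\|_2<1$ and $h(x)=-1$ otherwise.

**Proposition 3.3.** *$\mathcal D(\alpha,\beta,\gamma)$ is $(\lceil Cd/\gamma^2\rceil,\ 6\sqrt d/\gamma)$-separable.*

*Proof.* We have $\mathbb E\sigma(U\cdot x)=\mu\|x\|_2$ with $\mu\ge1/(3\sqrt d)$. Draw $W_0$ copies of $U$. By symmetrization and contraction, the average of the resulting units differs from $\mu\|x\|_2$ by at most $C/\sqrt{W_0}$ in expected supremum over the ball of radius 2. For the stated width, some network $g_0$ of norm $1/\mu$ is therefore uniformly within $\gamma/2$ of $\|x\|_2$. Take $g=2(1-g_0)/\gamma$. ∎

### 3.3 Regularized empirical risk

The sample consists of $N$ independent inputs $x_i$. Each label $y_i$ is $h(x_i)$, flipped independently with probability $\eta$. For $\lambda>0$, put

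$$
\widehat L(f)=\frac1N\sum_{i=1}^N\phi(y_if(x_i)),\qquad J_\lambda(f)=\widehat L(f)+\lambda R(f).
$$

A convex loss is *calibrated* if it is differentiable at 0 and $\phi'(0)<0$. Examples are the logistic loss $\log(1+e^{-u})$, the exponential loss $e^{-u}$, the squared loss $(1-u)^2$, the hinge loss $(1-u)_+$ and its square. A *minimum-norm interpolant* minimizes $R(f)$ subject to $y_if(x_i)\ge1$ for all $i$.

## 4 Failure of Every Nonnegative Convex Loss

Section 4.1 gives a restriction that holds for all two-layer networks. Section 4.2 turns it into a lower bound on the error, and Section 4.3 compares that bound with earlier ones.

### 4.1 Averages over spheres

For a network $f$, write $F(r)=\mathbb Ef(rU)$. The following lemma is proved in Appendix A.

**Lemma 4.1.** *For all large $d$, all $0<\gamma\le1/(2d^2)$ and every two-layer network $f$,*

$$
|F(1+\gamma)-F(1-\gamma)|\le2\gamma d^3\max_j|F(r_j)|+d^{-d/3}\|f\|.
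$$

Thus a network of moderate norm can have a large gap between its inner and outer averages only if it is very large on some far sphere. The network of Proposition 3.3 has this form. On clean data a large correct margin does not increase a decreasing loss. Under noise, a fraction of these margins change sign, and a convex loss charges at least linearly for them.

### 4.2 A lower bound on the error

**Theorem 4.2.** *Let $\phi:\mathbb R\to[0,\infty)$ be convex and calibrated, and let $\eta,\delta\in(0,1/2)$. There are $\alpha,\beta>0$ such that the following holds for all large $d$ and all $d^5\le N\le d^{d/3}$. With probability at least $1-e^{-d/2}$ over a noisy sample from $\mathcal D(\alpha,\beta,d^{-5})$, every two-layer network $f$, of any width, with*

$$
\|f\|\le\sqrt N/d^3\qquad\text{and}\qquad\widehat L(f)\le\inf_{t\in\mathbb R}\widehat L(t)+\alpha
$$

*has $\mathrm{err}(f)\ge1/2-\delta$. Here $\widehat L(t)$ is the training loss of the constant $t$.*

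**Proof Idea.** Both labels occur on every sphere, so a bounded training loss bounds every $F(r_j)$. By Lemma 4.1, the inner and outer averages nearly agree. We make the inner sphere slightly heavier, so that the best common value is positive. Convexity then forces $f$ to be positive on most of the outer sphere. The proof is in Appendix C.

A minimizer of $J_\lambda$ does at least as well as every constant and has $\lambda\|f\|\le\phi(0)$. This gives the following.

**Corollary 4.3.** *On the event of Theorem 4.2, for every width and every $\lambda\ge\phi(0)d^3/\sqrt N$, every minimizer of $J_\lambda$ has error at least $1/2-\delta$.*

### 4.3 Comparison with classical conclusions

**Comparison with the linear case.** Long & Servedio (2010) obtain error $1/2$ even with infinitely many samples. That cannot happen for a universal model with suitable regularization. Theorem 4.2 shows that essentially the same error persists up to $d^{\Omega(d)}$ samples. It needs neither monotonicity of the loss nor global optimality of the network.

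**Comparison with corrected losses.** The assumption that $\phi$ is bounded below matters. If $\eta$ is known, the correction of Natarajan et al. (2013) turns the logistic loss into a convex loss whose noisy expectation is the clean logistic loss. The corrected loss is unbounded below.

## 5 A Lower Bound for Every Strength of Weight Decay

Corollary 4.3 leaves out small $\lambda$, where the network fits part or all of the noise. The next theorem covers all $\lambda$. Its exponents have not been optimized.

**Theorem 5.1.** *Let $d$ be large, $0<\eta\le d^{-56}$ and $d^{60}/\eta\le N\le d^{d/3}$. Draw a noisy sample from $\mathcal D(d^{-56},d^{-28},\eta d^{-70})$. With probability at least $1-e^{-d/2}$, the following hold for all widths $W\ge N+1$.*

1. *For the logistic, exponential, squared and squared hinge losses, and for every $\lambda>0$, every minimizer of $J_\lambda$ has error at least $d^{-84}$.*
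2. *Every minimum-norm interpolant has error at least $d^{-84}$.*

The lower bound on the error does not decrease with $N$. The event does not depend on $\lambda$, so validation cannot select a good value.

**Proof Idea.** Almost all labels are now positive. One competitor predicts a positive constant and memorizes the few negative labels. Comparison with it shows that a minimizer has too little norm to memorize the inner sphere. Its population average there is thus close to its positive training average, and Lemma 4.1 carries this average to the outer sphere.

The network could still be accurate by being negative on nearly all of the outer sphere and huge on the rest. We show that such a tail also appears in the sample. A loss that grows at least quadratically cannot afford it.

For the logistic loss, the tail costs almost exactly what a constant predictor pays. This leaves the minimizer almost no budget for its norm or for the remaining outer points. It would have to be near zero on most of the sphere and far from zero on most of its sample points, which a network of such small norm cannot do. The proof is in Appendix D.

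## 6 The Roles of Noise and Depth

The next theorem gives the matching upper bounds. Part 1 is a version of the guarantees of Wei et al. (2019) and Yu et al. (2025), included for comparison. The proof, in Appendix E, follows their method of comparing with a small embedded network. It uses Rademacher bounds for clipped outputs, as in Yu et al. (2025).

**Theorem 6.1.** *Take the logistic loss. Let $\eta\in[0,1/2)$, $\epsilon,\delta\in(0,1)$, $B_0\ge1$ and $\zeta=\epsilon(1-2\eta)^2/10$. Consider any of the following settings.*

1. *The distribution is $(W_0,B_0)$-separable, $\eta=0$, and the networks have two layers and width at least $W_0$. Put $R_*=B_0\log(1/\zeta)$.*
2. *The distribution is $(W_0,B_0)$-separable, and the networks have three layers, with hidden widths at least $W_0$ and $2$. Put $R_*=2B_0+\log^2(2/\zeta)$.*
3. *The distribution is $\mathcal D(\alpha,\beta,\gamma)$, and the networks have two layers and width at least $N+1$. Put $R_*=(Cd/\gamma)^{d+2}\log(2/\zeta)$.*

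*Let $\lambda=\zeta/R_*$ and $N\ge CR_*^3\zeta^{-5}\log(2/\delta)$. With probability at least $1-\delta$, every network with $J_\lambda(f)\le\inf J_\lambda+\zeta$ has error at most $\epsilon$.*

Take all hidden widths equal to $N+1$. Define the *sample complexity* at error $\epsilon$ as the least $N_0$ such that, for every $N\ge N_0$, some $\lambda$ makes all minimizers have error at most $\epsilon$ with probability at least $0.9$. Proposition 3.3 and Theorems 5.1 and 6.1 give the following.

**Corollary 6.2.** *Take the logistic loss, the distribution $\mathcal D(d^{-56},d^{-28},d^{-126})$ and $\epsilon=d^{-85}$. For two layers, the sample complexity is $d^{O(1)}$ when $\eta=0$ and $d^{\Theta(d)}$ when $\eta=d^{-56}$. For three layers it is $d^{O(1)}$ in both cases.*

The third layer is not needed to express the decision boundary. It is used to clip the margins, so that a flipped label has bounded cost.

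## 7 Conclusion

Over-parameterized two-layer networks remove the inconsistency of convex losses under random label noise, but they can need $d^{\Theta(d)}$ samples to do so. This happens on data that the same networks learn from polynomially many clean samples. Tuning the weight decay does not repair it, while one more layer does.

**Limitation and future work.** Error close to $1/2$ is proved only for norms up to $\sqrt N/d^3$. For larger norms we prove inverse-polynomial error at inverse-polynomial noise rates, for exact minimizers of width above $N$, and the hinge loss is not covered. Constant error at a constant noise rate for all $\lambda$ remains open. The lower bounds are asymptotic in $d$, and the upper bounds do not address the cost of optimization.

## Appendix A: Proof of Lemma 4.1

Put $n=2k+1$ and $m=(d-3)/2$. For large $d$ we have $2d/5-1\le n\le m-1$.

**Part one: $F$ is smooth.** The function $f-f(0)$ is a linear combination, with total absolute weight $\|f\|$, of functions $g(w\cdot x)$ with $\|w\|_2=1$ and $|g(u)|\le|u|$. The variable $w\cdot U$ has density $c_d(1-u^2)_+^m$, where $c_d\le\sqrt d$. So for $r\in[1/2,3/2]$,

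$$
\mathbb E\,g(r\,w\cdot U)=c_d\int_{-3/2}^{3/2}g(u)\;r^{-(d-2)}\,(r-|u|)_+^m\,(r+|u|)^m\,du .
$$

Each of the three factors depending on $r$ is $n$ times continuously differentiable. For $i\le n$, their $i$-th derivatives divided by $i!$ are at most

$$
\binom{d-3+i}{i}2^{d-2+i},\qquad\binom mi2^m,\qquad\binom mi3^m
$$

in absolute value. Each of these is at most $C^d$. The product rule gives $|F^{(n)}(r)|/n!\le C^d\|f\|$ on $[1/2,3/2]$.

**Part two: interpolation.** Let $H(t)=F(1+t)-F(1-t)$, so that $H(0)=0$. Interpolate $H$ at the $n$ nodes $j/d^2$ with $|j|\le k$, and evaluate at $\gamma$. Every node is within $1/d$ of $\gamma$. The Lagrange remainder is therefore at most $2C^dd^{-n}\|f\|\le d^{-d/3}\|f\|$ for large $d$.

Put $z=\gamma d^2\le1/2$. The Lagrange weight of a node $j\ne0$ has absolute value

$$
\frac{z\prod_{i=1}^k(i^2-z^2)}{|z-j|\,(k+j)!\,(k-j)!}\le2z,
$$

because $(k!)^2\le(k+j)!\,(k-j)!$. There are $2k$ such nodes, and at each of them $|H|\le2\max_j|F(r_j)|$. Since $8kz\le2\gamma d^3$, the lemma follows. ∎

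## Appendix B: Preparatory Results

We use the standard Rademacher bound (Bartlett & Mendelson, 2002). For a class bounded by $M$, with probability at least $1-\delta$, all empirical means over $n$ points are within $C(\mathrm{Rad}_n+M\sqrt{\log(2/\delta)/n})$ of their expectations. Part (b) below uses the sampling argument of Schapire et al. (1998).

**Lemma B.1.** *Let $d$ be large and $2\le n\le d^d$. Draw $n$ independent points from a distribution on the ball of radius 2, and write $\widehat{\mathbb E}$ and $\widehat{\mathbb P}$ for empirical averages. With probability at least $1-2e^{-d}$, every two-layer network $f$ satisfies:*

*(a) $|\widehat{\mathbb E}f-\mathbb Ef|\le C\sqrt{d/n}\,\|f\|$.*

*(b) For all $a\in\mathbb R$, $\rho>0$ and $\xi\in(0,1]$,*

$$
\mathbb P(f\ge a+\rho)\le(1+\xi)\,\widehat{\mathbb P}(f>a)+\frac{d^4\|f\|^2}{\xi\rho^2n}.
$$

*Proof.* Let $\mathcal G=\{\pm\sigma(w\cdot x+b):\|w\|_2=1,\ |b|\le2\}$. On the ball, $f$ is a constant plus $\|f\|$ times a convex combination of elements of $\mathcal G$. This class is bounded by 4 and has Rademacher complexity at most $C/\sqrt n$, which proves (a).

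For (b), note that $f$ varies by at most $4\|f\|$ on the ball. If $\rho>4\|f\|$, then either the left side is zero or $\widehat{\mathbb P}(f>a)=1$. If $\rho<\|f\|/\sqrt n$, the right side exceeds 1. After scaling we may thus assume $\|f\|=1$ and $n^{-1/2}\le\rho\le4$.

Write $f=c+\mathbb E_gg$ for a random $g\in\mathcal G$. Fix a net of $\mathcal G$ with uniform precision $1/(8\sqrt n)$ and size at most $(Cn)^{d+1}$. Draw $q=\lceil C\rho^{-2}\log n\rceil$ copies of $g$, round them to the net, and let $\bar g$ be their average. By Hoeffding's inequality, each $x$ satisfies $|c+\bar g(x)-f(x)|\le\rho/4$ with probability at least $1-1/n$.

Let $v$ be a multiple of $1/(8\sqrt n)$ within $\rho/8$ of $a+\rho/2-c$, and put $A=\{\bar g>v\}$. A point with $f\ge a+\rho$ lies in $A$ with probability at least $1-1/n$. A point with $f\le a$ lies in $A$ with probability at most $1/n$.

For each $q$, there are at most $\exp(Cdq\log n)$ possible sets $A$. Apply the multiplicative Chernoff bound and a union bound over all $q$ and $A$. With probability at least $1-e^{-d}$, all these sets satisfy

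$$
\mathbb P(A)\le\widehat{\mathbb P}(A)+\sqrt{2\mathbb P(A)L_q/n},\qquad L_q=Cdq\log n .
$$

This implies $\mathbb P(A)\le(1+\xi)\widehat{\mathbb P}(A)+2L_q/(\xi n)$ for every $\xi\in(0,1]$. Averaging over $A$ proves (b) with $Cd\log^2n$ in place of $d^4$. For large $d$, this quantity is at most $d^4$. ∎

The next lemma is the Fourier construction of Barron (1993) and Klusowski & Barron (2018).

**Lemma B.2.** *Let $g(x)=\mathrm{Re}\int e^{i\omega\cdot x}\,d\mu(\omega)$ for a finite complex measure $\mu$ with $\int(\|\omega\|_2+4\|\omega\|_2^2)\,d|\mu|\le B$. On any $N$ points in the ball of radius 2, $g$ agrees with a network of width $N+1$ and cost at most $B$.*

*Proof.* For $\psi(u)=\cos(\|\omega\|_2u+\theta)$ and $|u|\le2$,

$$
\psi(u)=\psi(-2)+\psi'(-2)\,\sigma(u+2)+\int_{-2}^2\psi''(b)\,\sigma(u-b)\,db .
$$

So $g$ is a constant plus a mixture of elements of $\mathcal G$ with total mass at most $B$. Apply Carathéodory's theorem to the vectors of values in $\mathbb R^N$. ∎

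A *cell* is a pair consisting of one sphere and one observed label. We write $\pi$ for its probability and $\hat\pi$ for its frequency in the sample. Property (T3) below is a memorization bound of the kind studied by Bubeck et al. (2020).

**Lemma B.3.** *Let $d$ be large and $\min(\beta,1-\alpha-\beta)\ge\alpha/d$, so that every cell has probability at least $\pi_0=\eta\alpha/d$. Let $d^3/\pi_0\le N\le d^{d/3}$. With probability at least $1-e^{-d/2}$, a noisy sample from $\mathcal D(\alpha,\beta,\gamma)$ has the following properties.*

- *(T1) Every cell has $|\hat\pi/\pi-1|\le d^{-1/2}$.*
- *(T2) Both parts of Lemma B.1 hold for the points of every cell, with respect to the uniform distribution on its sphere.*
- *(T3) For every $v\in\mathbb R^N$, some network of width $N+1$ and cost at most $d^5\|v\|_2$ takes the value $v_i$ at $x_i$ for all $i$.*

*Proof.* There are at most $d$ cells. By the Chernoff bound, (T1) fails with probability at most $2de^{-d^2/3}$. Given the cell of each example, the points in a cell are independent and uniform on its sphere. So, given (T1), property (T2) fails with probability at most $2de^{-d}$.

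If two inputs are within $1/(2d)$ of each other, their directions are within $1/d$. For a fixed pair this has probability at most $d^{-(d-1)}$. Hence all pairwise distances are at least $1/(2d)$, except with probability $N^2d^{1-d}\le d^{1-d/3}$. The three failure probabilities sum to at most $e^{-d/2}$.

It remains to derive (T3) from this separation. Let $\nu=8d^2\log(2N)$ and $\kappa(x,x')=\exp(-\nu\|x-x'\|_2^2/2)$. The Gram matrix $G$ of the inputs has off-diagonal entries at most $1/(2N)$, so $G\succeq I/2$. With $z=G^{-1}v$, the function $g(x)=\sum_lz_l\kappa(x,x_l)$ takes the required values.

For $\omega\sim\mathcal N(0,\nu I)$ and $A(\omega)=\sum_lz_le^{-i\omega\cdot x_l}$, we have

$$
g(x)=\mathbb E\big[A(\omega)e^{i\omega\cdot x}\big],\qquad\mathbb E|A|^2=v^\top G^{-1}v\le2\|v\|_2^2 .
$$

By Cauchy–Schwarz, Lemma B.2 applies with $B=C\nu d\|v\|_2\le Cd^4\log d\,\|v\|_2\le d^5\|v\|_2$. ∎

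## Appendix C: Proof of Theorem 4.2

Put $q=(1-\delta)/2$ and $\beta=(1-\alpha)q$, where $\alpha\le1/2$ is chosen at the end. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ with $\phi,\eta,\delta,\alpha$ fixed, and are uniform in $N$ and $f$. We work on the event of Lemma B.3. The four cells on the inner and outer spheres are called *near* cells.

**Part one: the best constant on the near cells.** Conditionally on these cells, the observed labels $+1$ and $-1$ have probabilities

$$
p_+=\frac{1+\delta(1-2\eta)}2,\qquad p_-=1-p_+ .
$$

Let $G(t)=p_+\phi(t)+p_-\phi(-t)$. Convexity and nonnegativity give

$$
\phi(u)\ge|\phi'(0)|\,u_- . \tag{2}
$$

So $G$ is coercive. Since $G'(0)<0$, it has a minimizer $t_*>0$ with $G(t_*)<G(0)$.

Choose subgradients $s_y$ of $t\mapsto\phi(yt)$ at $t_*$ such that $p_+s_++p_-s_-=0$. The functions

$$
D_y(t)=\phi(yt)-\phi(yt_*)-s_y(t-t_*)
$$

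are convex and nonnegative, and vanish at $t_*$. Moreover, $p_+D_+(0)+p_-D_-(0)=G(0)-G(t_*)>0$. Hence there are a label $y_0$ and numbers $t_0,\kappa_0>0$ such that

$$
D_{y_0}(t)\ge\kappa_0\quad\text{for all }t\le t_0 .
$$

None of these quantities depends on $\alpha$ or $d$.

**Part two: the near cells have almost the same mean.** Let $f$ satisfy the hypotheses. Every cell contains $\Omega(N/d)$ points. By Lemma B.1(a), the mean of $f$ on a cell differs by $o(1)$ from its average over the sphere.

We have $\widehat L(f)\le\phi(0)+1$. By (2), the mean of $-yf$ on a cell with label $y$ is at most $O(1/\pi)$. Applying this to both labels on each sphere gives

$$
|F(1\pm\gamma)|=O(1),\qquad\max_j|F(r_j)|=O(d).
$$

Since $\gamma=d^{-5}$ and $\|f\|\le d^{d/6}$, Lemma 4.1 gives $F(1+\gamma)-F(1-\gamma)=o(1)$. So the mean of $f$ on each near cell is $m+o(1)$, for one number $m=O(1)$.

**Part three: $f$ is positive on most of the outer sphere.** Let $S$ be the outer cell with label $y_0$. By (T1), $\hat\pi_S\ge q\eta/4$. Put $M=\max_y\phi(yt_*)$. Expand the loss around $t_*$ on the near cells, and use $\phi\ge0$ on the far cells. This gives

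$$
\alpha\ge\widehat L(f)-\widehat L(t_*)\ge\sum_{\text{near cells}}\hat\pi\,s_y\,(m-t_*+o(1))+\frac{q\eta\kappa_0}4\,\widehat{\mathbb P}_S(f\le t_0)-2\alpha M .
$$

The sum is $o(1)$, by (T1) and $p_+s_++p_-s_-=0$. Therefore

$$
\widehat{\mathbb P}_S(f\le t_0)\le C_1\alpha+o(1),\qquad C_1=\frac{4(1+2M)}{q\eta\kappa_0}.
$$

Apply Lemma B.1(b) on $S$ to $-f$, with $a=-t_0$, $\rho=t_0$ and $\xi=1$. Its last term is $O(d^{-2})$. So $f\le0$ on at most a fraction $2C_1\alpha+o(1)$ of the outer sphere, where the true label is $-1$. It follows that

$$
\mathrm{err}(f)\ge(1-\alpha)\,\frac{1-\delta}2\,\big(1-2C_1\alpha-o(1)\big).
$$

Since $C_1$ does not depend on $\alpha$, this is at least $1/2-\delta$ for small $\alpha$ and large $d$. ∎

## Appendix D: Proof of Theorem 5.1

Here $\beta=d^{-28}$, $\alpha=\beta^2$, $\eta\le\beta^2$ and $\pi_0=\eta d^{-57}$. Put $\xi=d^{-8}$. We work on the event of Lemma B.3. All estimates are uniform in $\lambda$, $W$, $\eta$ and $N$.

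Let $P$ be the inner cell with label $+1$, and let $Q$ be the outer cell with label $-1$. By (T1):

- $\hat\pi_P\ge1/2$ and $\beta/2\le\hat\pi_Q\le3\beta/2$;
- the other cells have total frequency at most $3\beta^2$;
- at most $2\beta N$ labels are negative.

Let $f$ minimize $J_\lambda$, and define

$$
J=J_\lambda(f),\qquad s=\widehat{\mathbb E}_Pf,\qquad X=\|f\|/\sqrt{\beta N}.
$$

Below, $\mathbb P$ and $\mathbb E$ refer to the uniform distribution on the outer sphere.

**Part one: the norm of $f$.** A constant $t$ has objective at most $\phi(t)+2\beta\phi(-t)$. All four losses have infimum zero, so $J\le1/32$ for large $d$. Also $J>0$, because both labels occur.

Let $t$ be the smallest positive number with $\phi(t)=J/2$. Apply (T3) with $v_i=-2t$ at the negative labels and $v_i=0$ elsewhere, and add the constant $t$. The resulting network has all training margins equal to $t$ and cost at most $3d^5t\sqrt{\beta N}$. By optimality,

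$$
J\le J/2+3\lambda d^5t\sqrt{\beta N}.
$$

Jensen's inequality on $P$ gives $\phi(s)\le2J$. For the logistic and exponential losses, $e^{-u}/2\le\phi(u)\le e^{-u}$ when $u\ge0$. Thus $t\le\log(2/J)$ and $s\ge\log(1/(4J))$. For the two squared losses, $t\le1$ and $s\ge1-\sqrt{2J}$. In every case $t\le2s$. Since $\lambda\|f\|\le J$, we obtain

$$
s\ge\tfrac12,\qquad J\le12\lambda d^5s\sqrt{\beta N},\qquad X\le12d^5s. \tag{3}
$$

**Part two: the average over the outer sphere.** Lemma B.1(a) on $P$ and (3) give

$$
|F(1-\gamma)-s|\le C\sqrt{d\beta}\,X\le Cd^{-8.5}s .
$$

All four losses satisfy $\phi(u)\ge u_-/2$. So on any cell with label $y$, the mean of $-yf$ is at most $4J/\pi_0\le2s/\pi_0$. By Lemma B.1(a), this mean differs from the average over the sphere by at most $Cd^{-8.5}s/\sqrt{\pi_0}\le s/\pi_0$. Using both labels, $|F(r_j)|\le3s/\pi_0$ for all $j$.

Lemma 4.1 now gives

$$
|F(1+\gamma)-F(1-\gamma)|\le6d^{-10}s+12d^{5-d/6}s .
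$$

For large $d$, it follows that

$$
\mathbb Ef\ge(1-\xi)s. \tag{4}
$$

**Part three: an accurate network has a large tail in the sample.** Suppose that $\mathrm{err}(f)<d^{-84}$. Then $\mathbb P(f\ge0)\le d^{-56}$. For $a>0$, apply Lemma B.1(b) on $Q$ with $\rho=\xi a$. By (3),

$$
\mathbb P\big(f\ge(1+\xi)a\big)\le(1+\xi)\widehat{\mathbb P}_Q(f>a)+\frac{2d^4X^2}{\xi^3a^2}\le(1+\xi)\widehat{\mathbb P}_Q(f>a)+\frac{Cd^{38}s^2}{a^2}.
$$

Put $M=d^{47}s$ and write

$$
\mathbb Ef_+=(1+\xi)\int_0^\infty\mathbb P\big(f\ge(1+\xi)a\big)\,da .
$$

Bound the integrand by $d^{-56}$ for $a\le M$, and by the preceding inequality for $a>M$. Both error terms are at most $Cd^{-9}s$, so

$$
\mathbb Ef_+\le(1+\xi)^2\,\widehat{\mathbb E}_Q(f-M)_++\xi s .
$$

Since $\mathbb Ef_+=\mathbb Ef+\mathbb Ef_-$, inequality (4) yields

$$
\widehat{\mathbb E}_Q(f-M)_+\ge(1-4\xi)s+\tfrac12\mathbb Ef_- . \tag{5}
$$

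The remaining parts show that this is impossible.

**Part four: the exponential and squared losses.** These three losses satisfy $\phi(-u)\ge u_+^2/2$. Hence

$$
\widehat{\mathbb E}_Q(f-M)_+\le\frac{\widehat{\mathbb E}_Qf_+^2}M\le\frac{4J}{\beta M}\le4d^{-19}s,
$$

which contradicts (5).

**Part five: the logistic loss.** We use the identity $\phi(-u)=u_++\phi(|u|)$. Define

$$
Y=\tfrac12\mathbb Ef_-+\widehat{\mathbb E}_Q\,\phi(|f|)\ge0 .
$$

Jensen's inequality on $P$, together with (5), gives

$$
J\ge\hat\pi_P\,\phi(s)+\hat\pi_Q\big((1-4\xi)s+Y\big)+\lambda\|f\|. \tag{6}
$$

In particular $J\ge\beta s/4$. Comparison with the constant $\log(1/\beta)$ gives $J\le C\beta\log d$. So $s\le C\log d$ and $\phi(s)\le2J\le C\beta\log d$. Combining $J\ge\beta s/4$ with (3) also gives

$$
\lambda\|f\|=\lambda\sqrt{\beta N}\,X\ge\frac{\beta X}{48d^5}.
$$

Comparison with the constant $s$ gives

$$
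J\le\hat\pi_P\,\phi(s)+\hat\pi_Q\big(s+\phi(s)\big)+3\beta^2(s+1). \tag{7}
$$

Combine (6) and (7), cancel the common terms, and divide by $\beta$:

$$
\frac Y2+\frac X{48d^5}\le8\xi s+2\phi(s)+3\beta(s+1)\le Cd^{-8}\log d .
$$

Thus $Y=o(1)$ and $d^4X^2=o(1)$.

Since $\mathbb Ef_-=o(1)$, we have $\mathbb P(f\ge-1)=1-o(1)$. By assumption, $\mathbb P(-f\ge0)=1-o(1)$. Apply Lemma B.1(b) on $Q$ with $\rho=1$ and with $1/10$ in place of $\xi$, first to $f$ with $a=-2$ and then to $-f$ with $a=-1$. Its last term is at most $20d^4X^2=o(1)$. For large $d$ we obtain

$$
\widehat{\mathbb P}_Q(f>-2)\ge0.9,\qquad\widehat{\mathbb P}_Q(f<1)\ge0.9 .
$$

Therefore $Y\ge0.8\,\phi(2)$, which contradicts $Y=o(1)$.

**Part six: minimum-norm interpolants.** For such an $f$ we have $s\ge1$. The competitor of Part one with $t=1$ gives $X\le3d^5$. The mean of $-yf$ on every cell is negative. These facts are all that Parts two and three require, so an error below $d^{-84}$ again implies (5). But $f\le-1$ on $Q$, so the left side of (5) is zero. ∎

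## Appendix E: Proof of Theorem 6.1

Let $H(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$. This is the infimum over $u$ of $(1-\eta)\phi(u)+\eta\phi(-u)$.

**Part one: a competitor.** We show that, with probability at least $1-\delta/2$, some network of the given architecture has cost at most $R_*$ and training loss at most $H(\eta)+\zeta$. Unused units are set to zero. In settings 1 and 2, let $g$ be the separating network, rescaled so that $|a_j|=\|w_j\|_2$ for each unit.

In setting 1, take $\log(1/\zeta)\,g$ and rescale its units. Its loss is at most $\zeta$ on every example.

In the other settings, put $z=\min\{\log((1-\eta)/\eta),\ \log(2/\zeta)\}$. Then $\phi(z)+\eta z\le H(\eta)+\zeta/2$. A network equal to $zh$ on the training inputs has training loss $\phi(z)+\hat\eta z$, where $\hat\eta$ is the fraction of flipped labels. By Hoeffding's inequality, $z(\hat\eta-\eta)\le\zeta/2$ with probability at least $1-\delta/2$. It remains to construct such a network.

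In setting 2, take $z\,[\sigma(g+1)-\sigma(g-1)-1]$. Its cost is at most $2B_0+z^2$.

In setting 3, put $a=\gamma/(4\sqrt d)$. Let $\chi$ be the indicator of the unit ball, convolved four times with the uniform density on $[-a,a]^d$. Then $2\chi-1=h$ on the support of the distribution. Its Fourier transform satisfies

$$
|\hat\chi(\omega)|\le C\prod_{i=1}^d\min\big(1,|a\omega_i|^{-4}\big),\qquad\int(1+\|\omega\|_2^2)\,|\hat\chi(\omega)|\,d\omega\le(Cd/\gamma)^{d+2}.
$$

Apply Lemma B.2 to $2z\chi$ and subtract the constant $z$.

**Part two: uniform convergence.** Let $J_\lambda(f)\le\inf J_\lambda+\zeta$. Part one gives $\widehat L(f)\le H(\eta)+3\zeta$. Comparison with the zero network gives $\lambda R(f)\le\log2+\zeta\le1$, so $R(f)\le R_*/\zeta$.

A three-layer network has the form $c+\sum_la_l\sigma(g_l)$ for two-layer networks $g_l$. By Cauchy–Schwarz, $\sum_l|a_l|\,\|g_l\|$ is at most the product of the Frobenius norms of its three weight matrices, which is at most $R(f)^{3/2}$.

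Put $B=(R_*/\zeta)^{3/2}$. At either depth, $f-f(0)$ lies in $B$ times the absolutely convex hull of the functions $\sigma(g+b)-\sigma(b)$ with $|b|\le2$. Here $g$ is either linear with unit weight vector, or a two-layer network with $g(0)=0$ and $\|g\|\le1$. By contraction, the functions $f-f(0)$ have Rademacher complexity at most $CB/\sqrt N$. They are bounded by $2B$.

Let $\bar f$ be $f$ clipped to $[-T,T]$, where $T=\log(1/\zeta)\le B$. Clipping preserves signs and raises each loss by at most $\phi(T)\le\zeta$. Every possible $\bar f$ already arises with $|f(0)|\le2B+T$. The Rademacher bound therefore shows that, with probability at least $1-\delta/2$, every such $f$ satisfies

$$
\mathbb E\,\phi(y\bar f(x))\le H(\eta)+4\zeta+CB\sqrt{\log(2/\delta)/N}\le H(\eta)+5\zeta .
$$

**Part three: the error.** At every $x$, the conditional expected loss is at least $H(\eta)$. Where $h(x)f(x)\le0$, it is at least $\log2$. Pinsker's inequality gives $\log2-H(\eta)\ge(1-2\eta)^2/2$. Hence

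$$
\mathrm{err}(f)\le\frac{10\zeta}{(1-2\eta)^2}=\epsilon .
$$

∎
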